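\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{A Short Complexity Proof for the Riemannian Inertial\\
Adaptive Gradient Method with Restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the iteration-complexity theorem of Jolaoso, Ndlovu and Aphane for RIAG-R, their Riemannian inertial adaptive gradient method with restart. The theorem assumes that the step-sizes stay away from zero. For an AdaGrad step-size, this already says that the gradient norms are square-summable, and the triangle inequality passes that property on to the displacements. No Lyapunov function is needed. We obtain the original bound, with the same constant, on a step-size range twice as large. We then show that the same estimates give the complexity order with no step-size hypothesis, and a linear rate with no residual under a Polyak--\L ojasiewicz condition.
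\end{abstract}

\section{Introduction}

Many problems in data analysis and numerical linear algebra ask for the minimum of a smooth function $f$ on a Riemannian manifold \cite{absil,boumal}. If $f$ is bounded below and has an $L$-Lipschitz gradient, gradient descent with step-size $1/L$ reaches a gradient norm of at most $\tau$ in $O(\tau^{-2})$ iterations \cite{bac}. Two modifications are common in practice. AdaGrad step-sizes \cite{duchi,ward} avoid the need to know $L$, and momentum speeds up progress, especially when it is restarted on pointing uphill \cite{odonoghue}.

Jolaoso, Ndlovu and Aphane \cite{jna} combine these devices in a method called RIAG-R. Their main result \cite[Theorem~3.5]{jna} concerns runs whose step-sizes satisfy $0<\underline\alpha\le\alpha_n\le\bar\alpha<1/L$. It states that the extrapolated points $w_k$ obey
\[
\min_{1\le k\le N}\norm{\grad f(w_k)}^2\le
\frac{f(x_1)-f_*+C_\mu}{\underline\alpha\,(1-L\bar\alpha/2)\,N},
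\]
so that $O(\tau^{-2})$ iterations again suffice. Here $f_*$ is a lower bound for $f$, and $C_\mu$ is an infinite series that collects the cost of all the inertial steps.

The displayed inequality comes from the usual telescoping of function values. The substantial part of the proof in \cite{jna} is to show that $C_\mu$ is finite, since otherwise the inequality is empty. This is done with a Lyapunov function, a tuned Young inequality and three auxiliary constants, under an additional smallness condition on the parameters. We therefore ask:
\begin{quote}
\emph{Can the total cost of inertia be bounded directly from the hypotheses of the theorem?}
\end{quote}
It can, by treating the gradients before the displacements. The step-size is $\alpha_N=\eta/(\sqrt{G_N}+\varepsilon)$, where $G_N$ is the sum of the first $N$ squared gradient norms. The hypothesis $\alpha_N\ge\underline\alpha$ is thus an upper bound on $G_N$. Each displacement is at most one gradient step plus a fixed fraction of the previous displacement, so the displacements are square-summable too. This argument involves no function values.

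\subsection{Relation to existing analyses of adaptive methods}

The only earlier analysis of RIAG-R known to us is \cite{jna}. Our proof shares its elementary one-step inequalities and its telescoping sum, which we derive again below, and replaces its Lyapunov argument.

The tools we use instead are familiar from the study of AdaGrad without inertia. That step-sizes bounded away from zero force square-summable gradients is the easy case in the analyses of Ward, Wu and Bottou \cite{ward} and of Traor\'e and Pauwels \cite[Lemma~3]{traore}. Bento, Grapiglia, Louzeiro and Zhang \cite{bento} prove a step-size lower bound and $O(\tau^{-2})$ complexity for Riemannian AdaGrad-Norm. In Euclidean space, D\'efossez, Bottou, Bach and Usunier \cite{defossez} bound sums of squared momentum steps through the accumulated gradients. The comparison of a square root with a logarithm, which we need only for Theorem~\ref{thm:free}, is also standard; see \cite{ward,defossez,gratton}.

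\subsection{Main contributions}

\begin{enumerate}
\item \textbf{A short proof of the complexity theorem.}
Lemma~\ref{lem:sums} and Theorem~\ref{thm:main} prove \cite[Theorem~3.5]{jna} in full, including the finiteness of its constant, from the descent lemma and the triangle inequality. The additional smallness condition is not used, and $\bar\alpha<1/L$ is relaxed to $\bar\alpha<2/L$.

\item \textbf{Two by-products.}
The step-sizes of RIAG-R stay away from zero for every choice of parameters (Theorem~\ref{thm:free}). Under the Polyak--\L ojasiewicz (PL) hypotheses of \cite{jna}, the objective gap decays linearly with no residual (Proposition~\ref{prop:pl}). Neither result is used in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the geometric notation. Section~\ref{sec:alg} recalls the method, proves the complexity theorem and derives the by-products. Section~\ref{sec:conclusion} concludes.

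\section{Riemannian Geometry Preliminaries}\label{sec:prelim}

Let $\M$ be a connected, complete Riemannian manifold with distance $d$; see \cite[Chapter~10]{boumal} for background. For $v\in T_x\M$, the geodesic $t\mapsto\exp_x(tv)$, $0\le t\le1$, has length $\norm v$. Hence
\begin{equation}\label{eq:length}
d(x,\exp_x(v))\le\norm v .
\end{equation}
We write $\log_x(y)$ for a vector $v\in T_x\M$ with $\exp_x(v)=y$ and $\norm v=d(x,y)$. One exists by the Hopf--Rinow theorem, and if there are several, any choice will do.

\begin{definition}
A $C^1$ function $f:\M\to\R$ has an \emph{$L$-Lipschitz gradient} if
$\norm{\mathcal P\grad f(x)-\grad f(y)}\le L\,d(x,y)$
whenever $\mathcal P$ is parallel transport along a minimizing geodesic from $x$ to $y$.
\end{definition}

The following fact is standard \cite[Section~10.4]{boumal}.

\begin{lemma}[Descent lemma]\label{lem:descent}
If $f$ has an $L$-Lipschitz gradient, then for all $x\in\M$ and $v\in T_x\M$,
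\[
f(\exp_x(v))\le f(x)+\inner{\grad f(x)}{v}+\tfrac L2\norm v^2 .
\]
\end{lemma}

\begin{proof}
The geodesic $\gamma(t)=\exp_x(tv)$ is locally minimizing and has parallel velocity. So $(f\circ\gamma)'=\inner{\grad f(\gamma)}{\dot\gamma}$ is $L\norm v^2$-Lipschitz locally, and therefore on all of $[0,1]$. Integrate over $[0,1]$.
\end{proof}

\section{The RIAG-R Algorithm}\label{sec:alg}

The problem is to minimize a $C^1$ function $f:\M\to\R$. The two assumptions of \cite{jna} are in force from now on.

\begin{assumption}[Smoothness]\label{ass:lip}
The function $f$ has an $L$-Lipschitz gradient for some $L>0$.
\end{assumption}

\begin{assumption}[Lower bound]\label{ass:low}
The function $f$ is bounded below by a real number $f_*$.
\end{assumption}

\subsection{Algorithm Description}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{RIAG-R \cite{jna}}\label{alg}
\KwIn{$x_0,x_1\in\M$;\ \ $\eta,\varepsilon>0$;\ \ $\mu\in(0,1)$}
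$G_0\leftarrow0$\;
\For{$n=1,2,\dots$}{
$d_n\leftarrow-\log_{x_n}(x_{n-1})$\;
$\tilde\mu_n\leftarrow0$ if $\inner{\grad f(x_n)}{d_n}>0$, and
$\tilde\mu_n\leftarrow\mu\min\{1,\norm{d_n}\}$ otherwise\;
$w_n\leftarrow\exp_{x_n}(\tilde\mu_nd_n)$\;
$G_n\leftarrow G_{n-1}+\norm{\grad f(w_n)}^2$\;
$\alpha_n\leftarrow\eta/(\sqrt{G_n}+\varepsilon)$\;
$x_{n+1}\leftarrow\exp_{w_n}(-\alpha_n\grad f(w_n))$\;
}
\end{algorithm}

\begin{remark}[Conventions]
When $d_n=0$, the coefficient in \cite{jna} is $\tilde\mu_n=\mu$. This changes neither the iterates nor the constant $C_\mu$ below. We omit the stopping test, which only truncates the sequence. For a stopped run, Section~\ref{sec:analysis} holds as written with all indices restricted to the iterations performed. We call the target accuracy $\tau$, to keep it apart from the parameter $\varepsilon$.
\end{remark}

\subsection{Convergence Analysis}\label{sec:analysis}

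For a run of Algorithm~\ref{alg}, put $g_n=\norm{\grad f(w_n)}$ and $s_n=d(x_n,x_{n-1})=\norm{d_n}$, and let
\[
A_N=\Bigl(\sum_{n=1}^N\alpha_n^2g_n^2\Bigr)^{1/2},\qquad
S_N=\Bigl(\sum_{n=1}^Ns_n^2\Bigr)^{1/2},\qquad
C_\mu=\frac L2\sum_{n=1}^\infty\tilde\mu_n^2s_n^2 .
\]

\begin{lemma}\label{lem:sums}
For every $N\ge1$,
\begin{align}
\sum_{n=1}^N\alpha_n\Bigl(1-\frac{L\alpha_n}2\Bigr)g_n^2
&\le f(x_1)-f_*+\frac L2\sum_{n=1}^N\tilde\mu_n^2s_n^2,\label{eq:values}\\
(1-\mu)S_N&\le s_1+A_N.\label{eq:distances}
\end{align}
\end{lemma}

\begin{proof}
The restart rule gives $\tilde\mu_n\inner{\grad f(x_n)}{d_n}\le0$. Lemma~\ref{lem:descent}, used at $x_n$ and at $w_n$, therefore yields
\begin{equation}\label{eq:half}
f(w_n)\le f(x_n)+\frac L2\tilde\mu_n^2s_n^2,\qquad
f(x_{n+1})\le f(w_n)-\alpha_n\Bigl(1-\frac{L\alpha_n}2\Bigr)g_n^2 .
\end{equation}
Adding these for $n\le N$ and using $f(x_{N+1})\ge f_*$ gives \eqref{eq:values}. Next, going from $x_n$ to $x_{n+1}$ through $w_n$, we get from \eqref{eq:length}
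\begin{equation}\label{eq:triangle}
s_{n+1}\le\alpha_ng_n+\tilde\mu_ns_n\le\alpha_ng_n+\mu s_n .
\end{equation}
By the triangle inequality for the Euclidean norm, the vector $(s_2,\dots,s_{N+1})$ thus has norm at most $A_N+\mu S_N$. Hence $S_N\le s_1+A_N+\mu S_N$, which is \eqref{eq:distances}.
\end{proof}

\begin{theorem}[Iteration complexity]\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:low} hold. Suppose that $\underline\alpha:=\inf_n\alpha_n>0$ and that $\alpha_n\le\bar\alpha<2/L$ for all $n$. Then $C:=f(x_1)-f_*+C_\mu$ is finite, and
\begin{equation}\label{eq:main}
\min_{1\le k\le N}\norm{\grad f(w_k)}^2\le\frac{C}{\underline\alpha\,(1-L\bar\alpha/2)\,N}
\qquad(N\ge1).
\end{equation}
In particular, $\norm{\grad f(w_k)}\le\tau$ for some $k=O(\tau^{-2})$.
\end{theorem}

\begin{proof}
The definition of $\alpha_N$ gives $\sqrt{G_N}\le\eta/\underline\alpha$, so $A_N\le\bar\alpha\sqrt{G_N}\le\bar\alpha\eta/\underline\alpha$ for every $N$. By \eqref{eq:distances} and $\tilde\mu_n\le\mu$,
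\[
C_\mu\le\frac{L\mu^2}{2(1-\mu)^2}\Bigl(s_1+\frac{\bar\alpha\eta}{\underline\alpha}\Bigr)^2<\infty .
\]
In \eqref{eq:values}, the right side is at most $C$ and the left side is at least $N\underline\alpha(1-L\bar\alpha/2)\min_{k\le N}g_k^2$. This proves \eqref{eq:main}. Its right side is at most $\tau^2$ once $N\ge C\tau^{-2}/[\underline\alpha(1-L\bar\alpha/2)]$.
\end{proof}

\begin{remark}[Comparison with the original proof]
The case $\bar\alpha<1/L$ is \cite[Theorem~3.5]{jna}. There, the finiteness of $C_\mu$ comes from \cite[Lemma~3.4]{jna}, which shows that $f(x_n)-f_*+\beta s_n^2$ is nonincreasing for a suitable $\beta$, provided that
\[
\frac\eta\varepsilon\le\frac1{2L'},\qquad L'=\frac L2+\frac{2L\mu^2(1+\mu^2)}{(1-\mu^2)^2}.
\]
This condition is not among the hypotheses of the theorem. It serves to ensure $\alpha_n\le1/(2L')$, which is stronger than $\alpha_n<1/L$, by a factor of about $163$ when $\mu=0.9$. The restriction arises because inertia is paid for out of the decrease of $f$ at each step. Estimate \eqref{eq:distances} involves neither values of $f$ nor the constant $L$, so the proof above needs only the stated hypotheses.
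\end{remark}

\subsection{Further Consequences}

The proof of the complexity theorem is now complete. Combining the two estimates of Lemma~\ref{lem:sums} shows that its hypothesis $\underline\alpha>0$ always holds. Write $\Delta_n=f(x_n)-f_*$, and set
\[
K=\frac{L}{(1-\mu)^2},\qquad
U=4\varepsilon+\frac{2(\Delta_1+Ks_1^2)}{\eta}+4K\eta\ln\frac{4K\eta}{\varepsilon}.
\]
These constants depend only on the problem, the parameters and the two initial points.

\begin{theorem}[Stationarity without step-size conditions]\label{thm:free}
Let Assumptions~\ref{ass:lip}--\ref{ass:low} hold, and let $\eta,\varepsilon>0$ and $\mu\in(0,1)$ be arbitrary. Then, for all $N\ge1$,
\[
\alpha_N\ge\frac\eta U>0\qquad\text{and}\qquad
\min_{1\le k\le N}\norm{\grad f(w_k)}^2\le\frac{U^2}N .
\]
Moreover, $D:=\sum_{n\ge1}s_n^2$ is finite, and $\grad f$ vanishes at every cluster point of $\{x_n\}$.
\end{theorem}

\begin{proof}
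By \eqref{eq:distances}, $A_N+\mu S_N\le(s_1+A_N)/(1-\mu)$. Since $\alpha_n$ is nonincreasing, \eqref{eq:values} gives
\begin{equation}\label{eq:combined}
\alpha_NG_N\le\sum_{n=1}^N\alpha_ng_n^2
\le\Delta_1+\frac L2(A_N+\mu S_N)^2
\le\Delta_1+K(s_1^2+A_N^2).
\end{equation}
Let $u=\sqrt{G_N}+\varepsilon$. Then $\alpha_NG_N=\eta(u-\varepsilon)^2/u\ge\eta(u-2\varepsilon)$. Also, from $1-1/t\le\ln t$,
\[
A_N^2\le\eta^2\sum_{n=1}^N\frac{G_n-G_{n-1}}{G_n+\varepsilon^2}
\le\eta^2\sum_{n=1}^N\ln\frac{G_n+\varepsilon^2}{G_{n-1}+\varepsilon^2}
\le2\eta^2\ln\frac u\varepsilon .
\]
Insert both bounds in \eqref{eq:combined} and use $\ln(u/\varepsilon)\le u/(4K\eta)+\ln(4K\eta/\varepsilon)$:
\[
u\le2\varepsilon+\frac{\Delta_1+Ks_1^2}\eta+2K\eta\ln\frac u\varepsilon\le\frac u2+\frac U2 .
\]
So $0<u\le U$. Thus $\alpha_N\ge\eta/U$ and $G_N\le U^2$, which proves the two inequalities.

It follows that $g_n\to0$ and that $A_N$ is bounded. By \eqref{eq:distances}, $D<\infty$, and so $d(w_n,x_n)\le\mu s_n\to0$. Any cluster point of $\{x_n\}$ is then a cluster point of $\{w_n\}$, and the gradient vanishes there by continuity.
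\end{proof}

The last assertion contains \cite[Theorem~3.6]{jna}. For the PL case we apply Polyak's argument \cite{polyak} at the point $w_n$.

\begin{proposition}[Linear convergence under the PL inequality]\label{prop:pl}
Let Assumptions~\ref{ass:lip}--\ref{ass:low} hold, and let $\norm{\grad f}^2\ge2m(f-f_*)$ on $\M$ for some $m>0$. Suppose that $\sigma:=\inf_n\alpha_n(1-L\alpha_n/2)>0$ and $\rho:=1-\sigma m>0$. Then there is a constant $B<\infty$ such that, for all $n\ge1$,
\[
\Delta_n\le\rho^{n-1}\Delta_1+\tfrac12L\mu^2D
\qquad\text{and}\qquad
\Delta_n\le B\rho^{n-1}.
\]
\end{proposition}

\begin{proof}
Let $e_n=\Delta_n+\frac L2\tilde\mu_n^2s_n^2$. By \eqref{eq:half},
\[
\Delta_{n+1}+\sigma g_n^2\le f(w_n)-f_*\le e_n .
\]
The PL inequality at $w_n$ now gives $\Delta_{n+1}\le\rho(f(w_n)-f_*)\le\rho e_n\le\rho\Delta_n+\frac12L\mu^2s_n^2$, and the first bound follows by iteration.

We also have $\sigma g_n^2\le e_n$ and $\frac L2\tilde\mu_n^2s_n^2\le e_n$. So \eqref{eq:triangle} gives $s_{n+1}\le c\sqrt{e_n}$, where $c=\alpha_1/\sqrt\sigma+\sqrt{2/L}$. The rule for the inertial coefficient then gives $\tilde\mu_{n+1}s_{n+1}\le s_{n+1}^2\le c\,s_{n+1}\sqrt{e_n}$. Therefore
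\[
e_{n+1}\le\Bigl(\rho+\frac{Lc^2}2s_{n+1}^2\Bigr)e_n
\le\rho\exp\Bigl(\frac{Lc^2s_{n+1}^2}{2\rho}\Bigr)e_n .
\]
Since $\Delta_n\le e_n$, the second bound holds with $B=e_1\exp(Lc^2D/(2\rho))$, which is finite by Theorem~\ref{thm:free}.
\end{proof}

\begin{remark}
The first bound implies \cite[Proposition~3.7]{jna}, where the residual is $L\mu^2(\sigma L+\frac12)D$. The second gives the residual-free rate that is left open in \cite[Remark~3.8]{jna}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The complexity theorem for RIAG-R needs only the telescoping sum of gradient descent and a triangle inequality for the displacements. Its step-size hypothesis bounds the accumulated gradients, and these bound the total cost of inertia. The same two estimates show that the hypothesis is automatic.

\medskip\noindent
\textbf{Future research.} The constant $U$ grows as $\mu\to1$, so these bounds show that inertia is safe without showing that it helps. It would be of interest to identify problem classes on which the speed-up observed in the experiments of \cite{jna} can be proved.

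\end{document}
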